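# WEIGHTING IS AGNOSTIC LEARNING: THE COMPLEXITY OF COVARIATE BALANCING FOR CONTINUOUS TREATMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighting methods adjust for confounding without looking at outcomes. Their guarantees are stated for a class $\mathcal F$ of response surfaces, and usually presume that a discrepancy over $\mathcal F$ has been minimized. We determine, for every bounded class, when such guarantees can be met in polynomial time. Some weighting method can estimate the average dose–response function (ADRF) at a single dose if and only if $\mathcal F$ is agnostically learnable. In that case one can also compute nonnegative weights whose integral probability metric (IPM) is small at all doses at once. If outcomes may be used freely, ADRF estimation is instead equivalent to well-specified regression. However, any estimator that matches the unconfounded convergence rate with a dimension-free constant again yields an agnostic learner. These reductions are unconditional. Under standard noisy-parity assumptions, they separate weighting from regression. When the response is a single logistic unit, regression adjustment succeeds in polynomial time, while every polynomial-time weighting method leaves essentially all of the confounding bias in some study.

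## 1 INTRODUCTION

An observational study can be adjusted for confounding by modeling the outcome or by reweighting the units. Weights have the attraction that they can be fixed before any outcome is seen (Rubin, 2008). For linear and kernel models the two strategies are closely tied by duality (Bruns-Smith & Feller, 2022; Bruns-Smith et al., 2023), which suggests that little is lost by choosing weights.

For continuous treatments, Anonymous (2027) proposes CBSupIPM. It minimizes the supremum over doses of an IPM with ReLU discriminators. Under smoothness conditions, the exact minimizer estimates the ADRF uniformly at the unconfounded rate $n^{-2/5}$, up to logarithms. The implementation uses gradient updates, and computation is listed as a limitation.

This raises a question about weighting as a whole: for which response classes can good weights be computed at all? Hardness of one objective would not settle it. A different method might balance $\mathcal F$ without ever evaluating an IPM or finding a discriminator. It might also be accurate for each response surface without balancing all of them together.

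We answer the question for arbitrary classes and algorithms. First, we prove that weighting is equivalent to agnostic learning, with accuracy preserved up to absolute constants. It follows that supremum balance is attainable whenever any weighting method works. Second, we prove that unrestricted ADRF estimation is equivalent to well-specified regression. Estimating one number is therefore as hard as learning the whole response surface. Third, we show that using outcomes does not avoid agnostic learning if the estimator must match the unconfounded rate, or must remove bias at every signal strength. Finally, we separate weighting from regression for logistic units and for the ReLU class of CBSupIPM.

## 2 PRELIMINARIES

### 2.1 NOTATION AND ASSUMPTIONS

The data are i.i.d. triples $(X_i,T_i,Y_i)$, $i\le n$, with covariates $X\in\mathcal X$, dose $T\in[0,1]$ and outcome $Y=Y^T\in[-1,1]$. The response surface is $f^*(x,t)=\mathbb E[Y^t\mid X=x]$, and the ADRF is $\mu(t)=\mathbb E f^*(X,t)$. We write $Pu=\int u\,dP$.

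Let $\mathcal F$ be a pointwise separable class of functions $\mathcal X\to[-1,1]$ that is closed under multiplication by scalars in $[-1,1]$. Taking this closure does not change
$$\mathrm{IPM}_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|.$$

**Assumption 2.1** (Unconfoundedness and overlap). $\mathbb E[Y\mid X,T]=f^*(X,T)$. The dose has a conditional density with $\eta\le\pi(t\mid x)\le1/\eta$, where $0<\eta\le 1/2$.

**Assumption 2.2** (Response surface). $f^*(\cdot,t)\in\mathcal F$ for every $t$. The first two derivatives of $f^*$ in $t$ are bounded in absolute value by a fixed constant $L\ge100$.

Let $\mathcal M_\eta$ be the set of laws satisfying both assumptions. The covariate law is arbitrary, and $\pi$ is not modeled.

### 2.2 ADRF ESTIMATORS AND LEARNERS

A *weighting method* is a randomized algorithm that computes real numbers $A_i(t)$ from $(X_j,T_j)_{j\le n}$ and reports $\widehat\mu(t)=\sum_iA_i(t)Y_i$. Examples are propensity weighting, matching, entropy balancing, distance covariance weights (Huling et al., 2024) and CBSupIPM, provided that tuning does not use outcomes.

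Fix $t_0=1/4$. For any estimator we use three criteria.

- The *point risk* is $\sup_{\mathcal M_{1/2}}\mathbb E|\widehat\mu(t_0)-\mu(t_0)|$.
- The *uniform risk* is $\sup_{\mathcal M_\eta}\mathbb E\sup_t|\widehat\mu(t)-\mu(t)|$.
- The *relative bias* is the supremum of $a^{-1}|\mathbb E\widehat\mu(t_0)-\mu(t_0)|$ over $a\in(0,1]$ and laws in $\mathcal M_{1/2}$ for which $f^*/a$ satisfies Assumption 2.2.

**Definition 2.1** (Balanced weights). Nonnegative weights summing to one are *$\varepsilon$-balanced* if, under every law in $\mathcal M_\eta$, the following holds with probability at least $1-\varepsilon$. Every $A_i(t)$ is at most $\varepsilon^2$ and vanishes when $|T_i-t|>\varepsilon$, and
$$\sup_{t\in[0,1]}\mathrm{IPM}_{\mathcal F}\Big(\sum_iA_i(t)\delta_{X_i},\ \mathbb P_X\Big)\le\varepsilon .$$

A learner receives i.i.d. examples $(X,Z)\in\mathcal X\times[-1,1]$ and outputs a function $u:\mathcal X\to[-1,1]$, which need not belong to $\mathcal F$. Put
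$$\mathrm{cor}(u)=\mathbb E[Zu(X)],\qquad \mathrm{opt}=\sup_{f\in\mathcal F}\mathrm{cor}(f).$$
The symbol $\mathbb E_u$ averages over the random output.

**Definition 2.2** (Learners). An *agnostic learner with error $\varepsilon$* satisfies $\mathbb E_u\mathrm{cor}(u)\ge\mathrm{opt}-\varepsilon$ for every law of $(X,Z)$. A *regression learner with error $\varepsilon$* satisfies $\mathbb E_u\mathbb E\{u(X)-f(X)\}^2\le\varepsilon$ whenever $Z\in\{\pm1\}$ and $\mathbb E[Z\mid X]=f(X)$ with $f\in\mathcal F$.

For $Z\in\{\pm1\}$ we have $\mathrm{cor}(u)=1-\mathbb E|Z-u(X)|$, so the first notion is the usual agnostic learning (Kearns et al., 1994).

The *cost* of a reduction counts observations, subroutine calls and arithmetic operations, both to build its output and to evaluate that output at a point. For a sequence of classes $\mathcal F_d$ on $\mathbb R^d$, a task is *tractable* if error $\varepsilon$ is attainable with sample size and running time polynomial in $(d,1/\varepsilon)$. Real numbers are kept to polynomially many bits, and we suppress rounding.

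### 2.3 REVIEW OF RELATED RESULTS

Guarantees for balancing over a general class are usually proved for the solution of a minimax program (Hirshberg & Wager, 2021; Kallus, 2020). Recent work studies ADRF rates and balance for continuous doses (Bonvini & Kennedy, 2022; Sengupta & Imai, 2026), and the balance implied by regression (Han & Ding, 2026). We know of no earlier characterization of when weights can be computed.

It is known that a learner is *sufficient* for reweighting. This comes from work on multiaccuracy and multicalibration (Hébert-Johnson et al., 2018; Kim et al., 2022; Gopalan et al., 2022), and our Theorem 4.1(b) adapts that technique. Hébert-Johnson et al. also prove a converse for multicalibration, which is much stronger than balance. For multiaccuracy, the analogue of balance, Casacuberta et al. (2025) show that a solution cannot in general be post-processed into even a weak learner.

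Our main contribution is the converse direction. We avoid that obstacle by using the way an algorithm's output depends on its input. The hybrid argument is due to Yao (1982). Vadhan (2017) and Kothari & Livni (2018) used it to turn refutation algorithms into learners. The new step is to extract a test from an ADRF estimator by running it on placebo outcomes.

## 3 LEARNING FROM AN ADRF ESTIMATOR

### 3.1 TWO SIMULATED STUDIES

Take any law of $(X,Z)$. Let $D$ be its covariate marginal and let $g(x)=\mathbb E[Z\mid X=x]$. To sample from $Q_\pm$, draw $(X,Z)$ and keep $X$ with probability $(1\pm Z)/4$. Otherwise return a fresh draw from $D$. Then
$$\frac{dQ_\pm}{dD}=1+e_\pm,\qquad e_\pm=\pm\frac{g-\mathbb EZ}{4},\qquad Q_\pm u=Du\pm\tfrac14\mathrm{Cov}(Z,u(X)).\tag{1}$$

Fix a smooth $\zeta:[0,1]\to[0,1]$ that vanishes on $[0,1/2]$ and has integral $1/4$. For $0<b\le1/4$ and $0<\lambda\le16b^2$, define
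$$\chi(t)=\lambda\{1-(t-t_0)^2/b^2\}_+^3 .$$
We have $\chi\zeta=0$, $|\chi'|\le8$, $|\chi''|\le96$ and $\int\chi^2\le2b\lambda^2$.

For $f\in\mathcal F$, a *frame* $S\sim\mathbb S_f$ consists of a random seed for the estimator and $n$ independent records $(T_i,G_i,X_i^\circ,Y_i)$:

- $T_i$ is uniform on $[0,1]$, and the mark $G_i$ is Bernoulli with mean $\zeta(T_i)$.
- $X_i^\circ\sim D$ is independent of $(T_i,G_i)$.
- $Y_i\in\{\pm1\}$ has conditional mean $\chi(T_i)f(X_i^\circ)$.

Independently draw $V=(V_1,\dots,V_n)\sim Q_\pm^n$. Set $X_i=V_i$ if $G_i=1$, and $X_i=X_i^\circ$ otherwise. The triples $(X_i,T_i,Y_i)$ are i.i.d., and we call their law $\mathbb P_\pm$.

Since $\chi\zeta=0$, the response surface is $\chi(t)f(x)$. The covariate law is $\frac34D+\frac14Q_\pm$, and
$$\pi_\pm(t\mid x)=\frac{1+\zeta(t)e_\pm(x)}{1+e_\pm(x)/4}\in\Big[\frac47,\frac43\Big].$$
Thus $\mathbb P_\pm\in\mathcal M_{1/2}$. By (1),
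$$\mathbb E[Y\mid T=t_0]=\lambda Df,\qquad \mu_\pm(t_0)=\lambda Df\pm\frac{\lambda}{16}\mathrm{Cov}(Z,f(X)).\tag{2}$$

Under $\mathbb S_0$, all outcomes are fair signs. These *placebo frames* can be sampled without knowing any useful $f$.

### 3.2 PROBES AND BIAS CONTROL

Write an estimator of $\mu(t_0)$ as $\Phi(S,V)$, and suppose $|\Phi|\le B$. Draw a frame $S$ and a uniform index $J\le n$. Draw $V_i\sim Q_+$ for $i<J$ and $V_i\sim Q_-$ for $i>J$. The *probe* is the random function
$$u(x)=B^{-1}\Phi(S,V_1,\dots,V_{J-1},x,V_{J+1},\dots,V_n).$$
It takes $O(n)$ examples to construct and one call to the estimator to evaluate. The *edge* of a random function $u$ is
$$\rho=|\mathbb EZ|+\mathbb E_u|\mathrm{cor}(u)|.$$

The next proposition says that an estimator cannot reduce the confounding bias in (2) unless its probe predicts $Z$.

**Proposition 3.1.** *Let $f\in\mathcal F$. Suppose that the absolute bias of $\Phi$ is at most $r$ under both $\mathbb P_+$ and $\mathbb P_-$. Then*
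$$\frac{\lambda}{16}\mathrm{Cov}(Z,f(X))\le r+B\sqrt{n\Gamma\rho},\tag{3}$$
$$\mathrm{cor}(f)\le\rho+\frac{16}{\lambda}\big(r+B\sqrt{n\Gamma\rho}\big)\tag{4}$$
*in each of the following cases.*

1. *The probe uses placebo frames, $\Phi$ is a weighting method, and $\Gamma=n$.*
2. *The probe uses placebo frames, $\Phi$ is arbitrary, and $\Gamma=\exp(2nb\lambda^2)$.*
3. *The probe uses frames from $\mathbb S_f$, $\Phi$ is arbitrary, and $\Gamma=1$.*

Appendix A.1 gives the proof. In the first two cases the probe does not depend on $f$, so (4) can be used to bound $\mathrm{opt}$.

### 3.3 FROM PROBES TO LEARNERS

We use two standard boosting facts. The second is the argument of Kalai & Kanade (2009). Both are proved in Appendix A.2.

**Lemma 3.2** (Descent). *Let $O$ be an observation containing $X$. Let $\ell(v,O)$ have a derivative $\ell'$ in $v$ that is $K$-Lipschitz and bounded by $K\ge1$ in absolute value. Suppose $\mathbb E\ell(H(X),O)\ge\mathbb E\ell(0,O)-1$ for every bounded $H$, and put $R_H=-\ell'(H(X),O)$. Suppose a generator, given $H$, outputs a random $u:\mathcal X\to[-1,1]$. For $\gamma,\delta\in(0,1)$, one can find $H$ at cost $\mathrm{poly}(K,1/\gamma,1/\delta)$ such that, with probability at least $1-\delta$,*
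$$\mathbb E_u\big|\mathbb E[R_Hu(X)]\big|\le\gamma .$$

**Lemma 3.3.** *Suppose a procedure outputs a random $u:\mathcal X\to[-1,1]$ such that, for every law of $(X,Z)$, $\rho\le\gamma$ implies $\mathrm{opt}\le\tau$. Then $\mathrm{poly}(1/\gamma)$ calls to it give an agnostic learner with error $\tau+3\gamma$.*

## 4 EQUIVALENCE OF ADJUSTMENT AND LEARNING

All polynomials in this section are independent of $\mathcal F$ and $\mathcal X$. Throughout, $0<r\le1$ and $0<\varepsilon\le1/4$.

**Theorem 4.1** (Weighting is equivalent to agnostic learning).

*(a) Suppose that, at sample size $n$, a weighting method has point risk at most $r$, or an arbitrary $[-1,1]$-valued estimator has relative bias at most $r$. Then $\mathcal F$ has an agnostic learner with error $33r$ and cost $\mathrm{poly}(n,1/r)$.*

*(b) Suppose that $\mathcal F$ has an agnostic learner with error $\varepsilon$ using $m$ examples. Then $16\varepsilon$-balanced weights can be computed at cost $\mathrm{poly}(m,1/\varepsilon,1/\eta)$. Their uniform risk and relative bias are at most $20\varepsilon$.*

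**Corollary 4.2.** *For any sequence $\mathcal F_d$ and any fixed $\eta$, either all of the following tasks are tractable or none is:*

1. *agnostic learning;*
2. *computing balanced weights;*
3. *weighting with small uniform risk;*
4. *weighting with small point risk;*
5. *estimation with small relative bias by an arbitrary $[-1,1]$-valued estimator.*

**Remark.** Task 4 allows signed weights. It asks for accuracy at one dose, under mild confounding, for one response at a time. Task 2 asks for nonnegative weights that balance every discriminator at every dose. Up to polynomial factors, the supremum criterion of CBSupIPM therefore demands no more computation than the weakest useful weighting guarantee.

Task 5 covers nonlinear procedures, including doubly robust estimators. The proof uses their bias only for responses of amplitude $n^{-1/2}$.

If small risk is all that is required, access to outcomes changes the answer.

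**Theorem 4.3** (Estimation is equivalent to regression).

*(a) Any estimator with point risk at most $r$ at sample size $n$ gives a regression learner with error $33r$ and cost $\mathrm{poly}(n,1/r)$.*

*(b) Any regression learner with error $\varepsilon$ using $m$ examples gives an estimator with uniform risk at most $6\sqrt\varepsilon/\eta$ and cost $\mathrm{poly}(m,1/\varepsilon,1/\eta)$.*

Agnostic learning becomes necessary again at the unconfounded rate.

**Theorem 4.4** (The unconfounded rate requires agnostic learning). *Suppose that an arbitrary estimator has point risk at most $r\le\varepsilon/32$ at sample size $n$. Then $\mathcal F$ has an agnostic learner with error $\varepsilon$ and cost*
$$\mathrm{poly}(n,1/r)\,\exp\{C\,n\,(r/\varepsilon)^{5/2}\},$$
*where $C$ is an absolute constant.*

**Remark.** Let $n\to\infty$ polynomially in $d$. Suppose a polynomial-time estimator has point risk $O\{(\log n/n)^{2/5}\}$, with a constant independent of $d$. For fixed $\varepsilon$, the exponential factor is then polynomial. Hence agnostic learning and supremum balancing are both possible in polynomial time at every fixed accuracy.

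The same idea shows that the obstacle of Casacuberta et al. (2025) disappears when the algorithm itself is available.

**Proposition 4.5.** *Suppose that, for every law with $Z\in\{\pm1\}$, an algorithm uses $m$ examples to output $p:\mathcal X\to[-1,1]$ with*
$$\mathbb E_p\sup_{f\in\mathcal F}\big|\mathbb E[\{Z-p(X)\}f(X)]\big|\le\varepsilon.$$
*Then $\mathcal F$ has an agnostic learner with error $2\varepsilon$ and cost $\mathrm{poly}(m,1/\varepsilon)$.*

The proofs are in Appendices A.3–A.6.

## 5 SEPARATING WEIGHTING FROM REGRESSION

### 5.1 RESPONSE CLASSES AND HARDNESS ASSUMPTIONS

On $[-1,1]^d$, consider
$$\mathcal F_d^{\rm logit}=\{a\tanh(\beta^\top x):|a|\le1,\ \|\beta\|_\infty\le1\},$$
$$\mathcal F_d^{\rm ReLU}=\{\tfrac a2(v^\top\psi(x)+c)_+:|a|\le1,\ \|v\|_2=1,\ |c|\le1\}.$$
Here $\psi(x)=x\|x\|_\infty/\|x\|_2$ and $\psi(0)=0$. The second class consists of scalar multiples of the CBSupIPM discriminators.

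In the two problems below, a parity label is flipped independently with probability $1/10$. To *solve* a problem is to distinguish these labels from independent fair signs, with error probability at most $1/4$, at all large sizes.

**Assumption 5.1** (Learning parity with noise). Let $X$ be uniform on $\{\pm1\}^d$. Let the parity be $\prod_{j\in E}X_j$ for a uniformly random secret set $E$. No polynomial-time algorithm solves this problem.

**Assumption 5.2** (Noisy $k$-XOR; cf. Alekhnovich, 2003; Daniely, 2016). Let $s\in\{\pm1\}^N$ be a uniformly random secret. Each example is a uniform $k$-subset $E$, with parity $\prod_{j\in E}s_j$. For some $c_0>0$ and every sufficiently large fixed $k$, no polynomial-time algorithm solves this problem from $N^{c_0k}$ examples.

### 5.2 SEPARATION

Call $|\mathbb E[Y\mid T=t_0]-\mu(t_0)|$ the *unadjusted bias*.

**Theorem 5.1.** *In (b)–(d), let $n=d^\alpha$ for any fixed integer $\alpha\ge3$.*

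*(a) For both classes, ADRF estimation in uniform risk is tractable. With unlimited computation, $\varepsilon$-balanced weights can be found from $\mathrm{poly}(d,1/\varepsilon)$ observations.*

*(b) For both classes, unlimited computation attains point risk $O(n^{-2/5})$.*

*(c) Fix a polynomial-time weighting method and $\theta<1$. Under Assumption 5.2, for infinitely many $d$, there is a law in $\mathcal M_{1/2}$ for $\mathcal F_d^{\rm logit}$ with unadjusted bias $\kappa\ge1/60$ and*
$$\mathbb E|\widehat\mu(t_0)-\mu(t_0)|\ge\theta\kappa .$$
*Under Assumption 5.1, the same holds for $\mathcal F_d^{\rm ReLU}$ with $\kappa\ge1/(160d^2)$.*

*(d) Under Assumption 5.2, no polynomial-time estimator for $\mathcal F_d^{\rm logit}$ has point risk $O\{(\log n/n)^{2/5}\}$.*

Appendix A.7 gives the proof. Table 1 summarizes the logistic case.

Table 1: Worst-case point risk for one logistic unit. A polynomial rate is a bound $\mathrm{poly}(d)\,n^{-c}$ with $c>0$.

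| | Unlimited computation | Polynomial time |
|---|---|---|
| Weighting | Polynomial rate | Bias is not reduced |
| Any estimator | $O(n^{-2/5})$ | Polynomial rate, but not $O\{(\log n/n)^{2/5}\}$ |

**Remark.** For the ReLU class, (c) excludes every polynomial rate for polynomial-time weighting. This includes CBSupIPM with a polynomial-size network and polynomially many updates. In the hard studies, the ideal score $-\log\pi(t\mid x)$ is smooth in $t$. At each dose it is a one-hidden-layer ReLU network with at most $d$ units. There is no conflict with Theorem 4.1 of Anonymous (2027), which concerns an exact minimizer in fixed dimension.

## 6 DISCUSSION

**Contribution.** Adjustment without outcomes is computationally equivalent to agnostic learning, while adjustment with outcomes is equivalent to well-specified regression. Thus each agnostic learning algorithm gives a balancing method, and each hardness result for agnostic learning limits all weighting methods. Keeping outcomes out of the design can turn a tractable problem into an intractable one.

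**Limitation.** The equivalences hold up to polynomial cost and do not preserve convergence exponents. They are worst-case statements over covariate laws and assignments, so a known or learnable assignment mechanism can make weighting easy. The lower bounds in Section 5 are conditional. We do not know whether weighting and regression can be separated by a convex class.

## A PROOFS

### A.1 PROOF OF PROPOSITION 3.1

For a fixed frame, define
$$\Delta(S)=\mathbb E_{V\sim Q_+^n}\Phi(S,V)-\mathbb E_{V\sim Q_-^n}\Phi(S,V).$$
Write $\mathbb E_f$ for expectation under $\mathbb S_f$. The bias bounds and (2) give
$$\mathbb E_f\Delta\ge\tfrac\lambda8\mathrm{Cov}(Z,f(X))-2r.\tag{5}$$

Replace $Q_-$ by $Q_+$ one coordinate at a time. The differences telescope, so by (1),
$$\frac{\Delta(S)}{nB}=\mathbb E_u[Q_+u-Q_-u\mid S]=\tfrac12\mathbb E_u[\mathrm{Cov}(Z,u(X))\mid S].$$
We have $|\mathrm{Cov}(Z,u(X))|\le|\mathrm{cor}(u)|+|\mathbb EZ|$ and $|\Delta|\le2B$. Under the frame law used by the probe, it follows that
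$$\mathbb E\Delta^2\le2B\,\mathbb E|\Delta|\le nB^2\rho.\tag{6}$$

We claim that $\mathbb E_f\Delta\le(\Gamma\,\mathbb E\Delta^2)^{1/2}$ in each case.

*Case 1.* The weights do not depend on outcomes. Hence $\Delta=\sum_ia_iY_i$, where $a_i$ depends only on the rest of the frame. That part has the same law under $\mathbb S_f$ and $\mathbb S_0$. Therefore
$$\mathbb E_f\Delta=\mathbb E\sum_ia_i\chi(T_i)f(X_i^\circ)\le\Big(n\,\mathbb E\sum_ia_i^2\Big)^{1/2}=(n\,\mathbb E_0\Delta^2)^{1/2}.$$

*Case 2.* The likelihood ratio $d\mathbb S_f/d\mathbb S_0$ is $\Lambda=\prod_i\{1+Y_i\chi(T_i)f(X_i^\circ)\}$. It satisfies
$$\mathbb E_0\Lambda^2\le\Big(1+\int\chi^2\Big)^n\le\exp(2nb\lambda^2).$$
Apply Cauchy–Schwarz to $\mathbb E_0[\Lambda\Delta]$.

*Case 3.* The claim is Jensen's inequality.

The claim, (5) and (6) give (3). Finally, $\mathrm{cor}(f)\le\mathrm{Cov}(Z,f(X))+|\mathbb EZ|$ gives (4). ∎

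### A.2 PROOFS OF LEMMAS 3.2 AND 3.3

**Lemma 3.2.** Start from $H=0$. In each round, draw a batch of functions from the generator. Estimate each $\mathbb E[R_Hu]$ within $\gamma/8$ from fresh observations. If no estimate exceeds $3\gamma/8$ in absolute value, stop.

Otherwise, after a possible sign change, we hold a function with $\mathbb E[R_Hu]\ge\gamma/4$. Replace $H$ by $H+su$, where $s=\gamma/(4K)$. The expected loss falls by at least
$$s\gamma/4-Ks^2/2=\gamma^2/(32K).$$
Accurate estimates thus permit at most $32K/\gamma^2$ updates, and we abort if that number is exceeded.

If $\mathbb E_u|\mathbb E[R_Hu]|>\gamma$, each draw has $|\mathbb E[R_Hu]|>\gamma/2$ with probability at least $\gamma/(2K)$. Such a draw prevents stopping. By Hoeffding's inequality and a union bound, polynomial batch and sample sizes make the probability of any inaccurate estimate or premature stop at most $\delta$. ∎

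**Lemma 3.3.** Randomly round $Z$ to $\{\pm1\}$, preserving its conditional mean. Let $\phi(v)=1-v$ for $v\le0$, and $\phi(v)=e^{-v}$ for $v>0$. Apply Lemma 3.2 to $\ell=\phi(Zv)$. Then $K=1$ and
$$R_H=Z\min\{1,e^{-ZH(X)}\}.$$

The generator chooses uniformly among the given procedure run on $(X,R_H)$, the constant $1$, and $\mathrm{sgn}H$, where $\mathrm{sgn}\,0=1$. Storing intermediate values of $H$ keeps evaluation polynomial.

Use tolerance $\gamma/3$ and failure probability $\gamma$. On success, the edge for $(X,R_H)$ plus $|\mathbb E[R_H\,\mathrm{sgn}H]|$ is at most $\gamma$. In particular, $\sup_f\mathbb E[R_Hf]\le\tau$.

For every $f\in\mathcal F$, pointwise,
$$Z(f-\mathrm{sgn}H)\le R_H(f-\mathrm{sgn}H).$$
Indeed, $R_H=Z$ when $Z\ne\mathrm{sgn}H$. Otherwise the left side is nonpositive, and the right side is that quantity times a number in $[0,1]$.

Thus $\mathrm{cor}(\mathrm{sgn}H)\ge\mathrm{opt}-\tau-\gamma$ on success. Failure costs at most $2\gamma$ in expectation. ∎

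### A.3 PROOFS OF THEOREMS 4.1(a) AND 4.4

**Weighting methods.** Take $b=1/4$ and $\lambda=1/2$. Modify the method to return zero whenever $\max_i|A_i(t_0)|>1$.

This does not increase its risk under $\mathbb P_\pm$. To see this, condition on the covariates, doses, seed and all outcomes except $Y_i$. The estimate then takes two values at distance $2|A_i(t_0)|$, each with probability at least $1/4$. If $|A_i(t_0)|>1$, its conditional mean absolute error therefore exceeds $1/2$. The error of zero is $|\mu(t_0)|\le1/2$.

The modified estimator is a weighting method with $B=n$. Case 1 of Proposition 3.1 gives
$$\mathrm{opt}\le\rho+32r+32n^2\sqrt\rho.\tag{7}$$
Apply Lemma 3.3 with $\gamma=\{r/(100n^2)\}^2$. The error is at most $32.32r+4\gamma\le33r$.

**Relative bias.** Take $b=1/4$ and $\lambda=n^{-1/2}$. The response divided by $\lambda$ satisfies Assumption 2.2, so the bias is at most $\lambda r$. Case 2 applies with $B=1$ and $\Gamma\le2$. It gives
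$$\mathrm{opt}\le\rho+16r+16n\sqrt{2\rho}.$$
This implies (7), and we conclude as before.

**Theorem 4.4.** Clip the estimator to $[-1,1]$, which does not increase risk. Take $\lambda=32r/\varepsilon$ and $b=\sqrt\lambda/4$. Case 2 applies with $\Gamma=\exp(n\lambda^{5/2}/2)$ and gives
$$\mathrm{opt}\le\rho+\frac\varepsilon2+\frac{\varepsilon}{2r}\sqrt{n\Gamma\rho}.$$
Apply Lemma 3.3 with $\gamma=r^2/(4n\Gamma)$. The error is at most $3\varepsilon/4+4\gamma\le\varepsilon$, and the cost is polynomial in $(n,1/r,\Gamma)$. ∎

### A.4 PROOFS OF THEOREM 4.1(b) AND COROLLARY 4.2

Partition $[0,1]$ into bins of length $h=1/\lceil L/\varepsilon\rceil$. Put $K=1/(\eta h)$ and $M=\lceil mK/\varepsilon\rceil$.

**Step 1: larger labels.** Given $M$ examples $(X,R)$ with $|R|\le K$, accept each with probability $|R|/K$ and label it $\mathrm{sgn}R$. Run the learner on the first $m$ accepted examples. If there are fewer than $m$, return zero. We claim that
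$$\mathbb E_u\mathbb E[Ru]\ge\sup_f\mathbb E[Rf]-\varepsilon(\mathbb E|R|+1).\tag{8}$$

Let $a=\mathbb E|R|$, which we may assume is positive. Correlations under the accepted law equal $\mathbb E[Ru]/a$. The number $N$ of acceptances is binomial with parameters $(M,a/K)$, so
$$\mathbb P(N<m)\le m\,\mathbb E\frac1{N+1}\le\frac{mK}{Ma}\le\frac\varepsilon a.$$
The learner loses at most $\varepsilon a$, and returning zero loses at most $a$. This proves (8).

**Step 2: population balance.** Fix a bin $I$. Let $c(v)$ be $v$ clipped to $[0,1]$, and let $\Psi(v)=\int_0^vc$. Then $\Psi(v)\ge\max\{0,v-1/2\}$. Use the loss
$$\ell(v,T)=K\mathbf 1_I(T)\Psi(v)-v.$$
Overlap gives $K\,\mathbb P(T\in I\mid X)\ge1$, so $\mathbb E\ell(H(X),T)\ge-1/2$. Lemma 3.2 applies, with
$$R_H=1-U,\qquad U=K\mathbf 1_I(T)\,c(H(X)).$$

Let the generator choose uniformly between Step 1 and the constant $1$. Use tolerance $\varepsilon/2$ and failure probability $\varepsilon h/3$. On success, $|\mathbb EU-1|\le\varepsilon$, and hence $\mathbb E|R_H|\le3$. By (8) and the symmetry of $\mathcal F$,
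$$\sup_f|\mathbb E[Uf(X)]-\mathbb P_Xf|\le5\varepsilon.\tag{9}$$

**Step 3: sample balance.** Condition on a successful $H$, and take $n'\ge KM/\varepsilon$ fresh units. Let $\bar U$ be the mean of their $U_i$, and let $\xi_i$ be independent fair signs.

For the analysis only, apply Step 1 to the uniform law on the pairs $(X_i,\xi_iU_i)$. Its output depends on at most $M$ of the signs. Its correlation, averaged over the signs, is thus at most $KM/n'\le\varepsilon$. By (8),
$$\mathbb E_\xi\sup_f\frac1{n'}\sum_i\xi_iU_if(X_i)\le\varepsilon(\bar U+2).$$
Since $\mathbb E\bar U\le2$, symmetrization gives $\mathbb E\Xi\le8\varepsilon$, where
$$\Xi=\sup_f\Big|\frac1{n'}\sum_iU_if(X_i)-\mathbb E[Uf(X)]\Big|.$$
By the bounded differences inequality, $\Xi\le9\varepsilon$ and $|\bar U-1|\le2\varepsilon$, except with probability $3\exp\{-n'\varepsilon^2/(2K^2)\}$.

For $t\in I$, set $A_i(t)=U_i/(n'\bar U)$ on the fresh units and zero elsewhere. Use uniform weights if $\bar U=0$. Normalization changes each weighted mean by at most $|\bar U-1|$. Together with (9), this bounds the IPM by $5\varepsilon+9\varepsilon+2\varepsilon=16\varepsilon$. Also, $A_i(t)\le2K/n'$.

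A polynomial choice of $n'$ makes $2K/n'\le\varepsilon^2$. It also makes all these bounds hold in every bin with probability at least $1-2\varepsilon/3$. No outcome has been used.

**Step 4: risk.** Decompose
$$\begin{aligned}\widehat\mu(t)-\mu(t)={}&\sum_iA_i(t)\{Y_i-f^*(X_i,T_i)\}+\sum_iA_i(t)\{f^*(X_i,T_i)-f^*(X_i,t)\}\\&+\Big\{\sum_iA_i(t)f^*(X_i,t)-\mathbb P_Xf^*(\cdot,t)\Big\}.\end{aligned}\tag{10}$$
On the event of Step 3, the last two terms are at most $Lh\le\varepsilon$ and $16\varepsilon$ in absolute value.

The first term is constant on each bin. By conditional Hoeffding, its absolute value exceeds $\varepsilon$ in some bin with probability at most $2h^{-1}\exp\{-n'\varepsilon^2/(4K)\}$. We make this at most $\varepsilon/3$. The error never exceeds $2$, so the uniform risk is at most $20\varepsilon$.

The bias of a weighting method is linear in $f^*$. Hence the relative bias is also at most $20\varepsilon$. ∎

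**Corollary 4.2.** Part (b) gives $1\Rightarrow2,3,5$. By (10), $\varepsilon$-balanced weights have point risk at most $(L+4)\varepsilon$, so $2\Rightarrow4$. Also $3\Rightarrow4$, since $\mathcal M_{1/2}\subseteq\mathcal M_\eta$. Part (a) gives $4\Rightarrow1$ and $5\Rightarrow1$. ∎

### A.5 PROOF OF THEOREM 4.3

**(a)** Suppose $\mathbb E[Z\mid X]=f(X)$ with $f\in\mathcal F$. Clip the estimator to $[-1,1]$, and take $\lambda=1$ and $b=1/4$. We can now sample $\mathbb S_f$. Draw a fresh example $(X_i^\circ,Z_i)$, and set $Y_i=Z_i$ with probability $\chi(T_i)$. Otherwise use a fair sign.

Let $c$ now denote clipping to $[-1,1]$, and put $p=c\circ H$. Apply Lemma 3.2 to
$$\ell(v,Z)=\tfrac12\Big(\int_0^vc-Zv\Big)\ge-\tfrac14,\qquad R_H=\tfrac12\{Z-p(X)\}.$$
The generator chooses uniformly among $p$, the constant $1$, and the probe for $(X,R_H)$ with frames from $\mathbb S_f$.

Put $\gamma=r^2/(10^4n)$. With probability at least $1-\gamma$, we obtain $\rho+|\mathbb E[R_Hp]|\le\gamma$. Case 3 of Proposition 3.1, applied to the labels $R_H$, then gives
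$$\mathbb E(f-p)^2=2\,\mathbb E[R_H(f-p)]\le2\gamma+32r+32\sqrt{n\gamma}.$$
Failure adds at most $4\gamma$. The total is at most $33r$.

**(b)** Use equal bins of length $h\le L^{-1}\min\{\sqrt\varepsilon,1/(9m)\}$. Fix a bin $I$ and a dose $t_I\in I$. Let $D_I$ be the law of $X$ given $T\in I$. Overlap gives $d\mathbb P_X/dD_I\le\eta^{-2}$.

Run the learner on $m$ units from $I$, with outcomes randomly rounded to signs. This sample is within total variation $mLh/2\le1/9$ of a well-specified sample with marginal $D_I$ and regression function $f^*(\cdot,t_I)$. By Markov's inequality, the output has $L_2(D_I)$ error at most $3\sqrt\varepsilon$ with probability at least $7/9$.

Average the output over $\lceil9/\varepsilon\rceil$ fresh covariates. By Chebyshev's inequality, the result is within $4\sqrt\varepsilon/\eta$ of $\mu(t_I)$ with probability at least $2/3$.

Report the median of independent repetitions throughout $I$. Each bin has probability at least $\eta h$. A polynomial sample size therefore makes all the medians this accurate with probability at least $1-\sqrt\varepsilon/2$. The uniform risk is at most $4\sqrt\varepsilon/\eta+Lh+\sqrt\varepsilon\le6\sqrt\varepsilon/\eta$. ∎

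### A.6 PROOF OF PROPOSITION 4.5

Round the labels to signs. Let $\Delta(x)$ be the mean output at $x$ under labels $Z$, minus the mean output under labels $-Z$. For every $f\in\mathcal F$, the guarantee gives $D(\Delta f)\ge2\,\mathrm{cor}(f)-2\varepsilon$.

Draw $x_0\sim D$, a seed and a uniform $J\le m$. Fill positions before $J$ with original examples, and positions after $J$ with negated examples. Let $p^{x,z}$ be the output when position $J$ holds $(x,z)$. Put
$$u(x)=\tfrac12\{p^{x,+1}(x_0)-p^{x,-1}(x_0)\}.$$
Telescoping gives $\mathbb E_u[\mathrm{cor}(u)\mid x_0]=\Delta(x_0)/(2m)$. Thus
$$\mathrm{opt}\le\varepsilon+\tfrac12D|\Delta|\le\varepsilon+m\rho.$$
Apply Lemma 3.3 with $\gamma=\varepsilon/(m+3)$. ∎

### A.7 PROOF OF THEOREM 5.1

**(a)** We use the convex loss underlying Kakade et al. (2011). Both classes consist of functions $a\sigma(w^\top z(x))$, where $\sigma$ is nondecreasing and 1-Lipschitz, and $\|w\|_2,\|z\|_2\le\sqrt{d+1}$. For known $a\ge0$, consider
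$$a\int_0^{w^\top z}\sigma(v)\,dv-Zw^\top z.$$
This loss is convex and $\mathrm{poly}(d)$-Lipschitz on the parameter ball. At the true parameter $w_*$ it is minimized in expectation, and its excess risk is
$$\mathbb E\int_{w_*^\top z}^{w^\top z}a\{\sigma(v)-\sigma(w_*^\top z)\}\,dv\ge\tfrac12\mathbb E\{a\sigma(w^\top z)-a\sigma(w_*^\top z)\}^2.$$
Projected stochastic gradient descent makes the expected excess risk at most $\mathrm{poly}(d)/\sqrt m$.

Changing $a$ to $a'$ changes the loss by at most $|a-a'|\,\mathrm{poly}(d)$. We may therefore try a polynomial grid of values of $a$ and both label signs, clip the outputs, and choose by validation. This is a polynomial-time regression learner, and Theorem 4.3(b) applies.

Both classes have sup-norm $\delta$-nets of log-cardinality $O(d\log(2d/\delta))$. Maximizing empirical correlation over a net is an agnostic learner with polynomial sample size. Theorem 4.1(b) gives the weights.

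**(b)** We use augmented balancing, as in Hirshberg & Wager (2021). Constants $C$ do not depend on $d$. Split the sample in two and, changing only constants, let $n$ denote the size of each half.

Put $h=n^{-1/5}/4$ and $I=[t_0-h,t_0+h]$. Let $\mathcal G$ consist of the functions on $\mathcal X\times I$ that are affine in $t$ and whose endpoint values lie in a $1/n$-net of $\mathcal F$. Then
$$\mathsf H:=\log(n|\mathcal G|)\le Cd\log n\le Cn^{2/5}.$$
Some $g^*\in\mathcal G$ is uniformly within $Ch^2$ of $f^*$. Write $\|g\|^2=h^{-1}\mathbb E[g(X,T)^2\mathbf 1_I(T)]$.

Fit $\widehat g\in\mathcal G$ by least squares on the first-half units with $T\in I$. The standard oracle inequality for a finite bounded class gives
$$\mathbb E\|\widehat g-g^*\|^2\le C\{h^4+\mathsf H/(nh)\}.$$

On the second half, without using its outcomes, choose $0\le w_i\le\mathbf 1_I(T_i)/h$ such that, for all $g\in\mathcal G$,
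$$\Big|\frac1n\sum_i\{w_i(g-\widehat g)(X_i,T_i)-(g-\widehat g)(X_i,t_0)\}\Big|\le C\Big(\|g-\widehat g\|\sqrt{\frac{\mathsf H}{nh}}+\frac{\mathsf H}{nh}\Big).$$
For $w_i=\mathbf 1_I(T_i)/\{2h\pi(T_i\mid X_i)\}$, the summands are centered because $g-\widehat g$ is affine in $t$. They are bounded by $C/h$ and have variance at most $C\|g-\widehat g\|^2/h$. Bernstein's inequality thus gives feasibility with probability at least $1-1/n$.

Return zero if the constraints are infeasible. Otherwise return
$$\frac1n\sum_i\big[\widehat g(X_i,t_0)+w_i\{Y_i-\widehat g(X_i,T_i)\}\big].$$
Its error consists of the imbalance at $g^*$, approximation error, outcome noise and covariate sampling error. Their total mean absolute value is at most
$$C\{\mathsf H/(nh)+h^2+(nh)^{-1/2}+n^{-1/2}\}=O(n^{-2/5}).$$

**(c), logistic class.** We use the interpolation idea of Daniely (2016). Let $z\in\{0,1\}^N$ indicate the random $k$-subset, and put $\Sigma=s^\top z$. The parity is $(-1)^{(k-\Sigma)/2}$.

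Set $q=\lceil5\sqrt k\rceil$. At most $q+1$ possible values of $\Sigma$ lie in $[-q,q]$. Hence a polynomial $P$ of degree at most $q$, depending only on $k$, equals the parity at these values.

Let $X$ list the entries of $z^{\otimes j}$ for $0\le j\le q$, each repeated a number of times depending only on $k$. With enough repetitions, $2P(\Sigma)=\beta^\top X$ for some $\|\beta\|_\infty\le1$. For large $N$, the dimension satisfies $d\le N^{q+1}$.

Let $\bar s$ be the mean of the coordinates of $s$. With probability tending to one over $s$, we have $\mathbb E\Sigma^2\le k+k^2\bar s^2\le2k$ and $|\mathbb EZ|\le0.04$. The latter holds because $(\mathbb EZ)^2$ has mean $0.64/\binom Nk$. For such $s$, $\mathbb P(|\Sigma|>q)\le0.08$. Thus $f(x)=\tanh(\beta^\top x)$ satisfies
$$\mathrm{cor}(f)\ge0.8\,(0.92\tanh2-0.08)>0.64,\qquad\mathrm{Cov}(Z,f(X))\ge0.6.$$

Take $\lambda=1/2$ and $b=1/4$. By (2), both simulated studies have unadjusted bias $\kappa=\mathrm{Cov}(Z,f(X))/32\ge1/60$.

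Suppose the assertion fails for all large $d$. Truncate the weights as in Appendix A.3. Then (3) gives $n^2\sqrt\rho\ge(1-\theta)\kappa$. For independent fair labels, $\rho=0$. We can distinguish the two cases by estimating $\rho$ from $\mathrm{poly}(n)$ probes and fresh examples.

This test runs in polynomial time and uses at most $d^A$ examples, where $A$ does not depend on $k$. For large $k$ we have $A(q+1)\le c_0k$, which contradicts Assumption 5.2.

**(c), ReLU class.** The link between parities and ReLUs is known (Goel et al., 2017), and we give the short calculation. On $\{\pm1\}^d$, $\psi(x)=x/\sqrt d$. The secret $E$ is nonempty with probability tending to one, and then $\mathbb EZ=0$.

Put $v=\mathbf 1_E/\sqrt{|E|}$. The values of $v^\top\psi(X)$ lie in $[-1,1]$ and are spaced at least $2/d$ apart. Linear interpolation writes the parity as a constant plus at most $d$ terms $a_j(v^\top\psi(X)+c_j)_+$, with $|a_j|\le2d$ and $|c_j|\le1$.

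Multiply this identity by the parity and take expectations. Some ReLU then has absolute correlation at least $1/(2d^2)$ with the parity. Hence some $f\in\mathcal F_d^{\rm ReLU}$ has $\mathrm{Cov}(Z,f(X))\ge1/(5d^2)$, and $\kappa\ge1/(160d^2)$. If the assertion failed, the preceding test would contradict Assumption 5.1.

In these studies, $\pi_\pm(t\mid x)$ depends on $x$ only through the parity. At each dose, $-\log\pi_\pm$ is therefore affine in the parity. This justifies the remark after Theorem 5.1.

**(d)** Such an estimator and Theorem 4.4 would give a polynomial-time agnostic learner with error $1/4$. It would use at most $d^A$ examples, with $A$ independent of $k$. On the encoded $k$-XOR examples, its expected correlation exceeds $0.39$ with probability tending to one over $s$. On independent labels it is zero. Repeating the learner and testing its outputs on fresh examples contradicts Assumption 5.2 for large $k$. ∎
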